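\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Acc}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Ei}{\mathbf E}
\newcommand{\bT}{\mathbf T}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bD}{\mathbf D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inj}{\mathrm{inj}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\softmax}{softmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Accuracy Well at Standard Initialization:\\ Rise, Collapse, and Recovery in Deep Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

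\begin{document}
\maketitle

\begin{abstract}
In an \emph{accuracy well}, classification accuracy rises while the loss is still flat, collapses, and later recovers. Gusev, Golikov and Yarotsky identified this behavior and proved it for linear networks at vanishing initialization. We prove that it occurs in nonlinear networks of every depth, trained in all layers with cross-entropy, and that it does not require small initialization. We consider balanced tasks in dimension $d\to\infty$ whose labels depend on a few coordinates and are insensitive to their overall sign. In the neural tangent parameterization of width $H\gg d$, the network follows a two-factor model with effective initialization variance $\sigma^2=\sqrt H/d$. For small $\sigma$ and a generic task, training and test accuracy first reach those of a quadratic classifier. The predictions then collapse onto two classes, selected by the best rank-one approximation of a moment tensor. If $\sigma$ is a small constant and the task is quadratically realizable, the same trajectory recovers to the Bayes accuracy. For an explicit task with $C$ classes, accuracy rises to $100\%$, falls below $2/C$, and returns to $100\%$ when $H/d^2$ is a small constant. The well disappears when this constant is large.
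\end{abstract}

\section{Introduction}

A loss plateau can hide large changes in what a network predicts. \citet{gusev} showed that, from small initialization, accuracy often climbs during the first plateau, drops sharply, and returns only after the loss has started to fall. They called this trajectory an \emph{accuracy well} and divided it into three stages: target-driven organization, a degeneracy bottleneck, and recruitment and recovery. Their experiments include nonlinear networks and cross-entropy. Their proofs concern linear networks with squared loss, and for depth at least three they leave recovery of a Gaussian-initialized trajectory open.

Two questions determine how widely this picture applies. Can all three stages be established for one trajectory of a deep nonlinear network? And does the well have anything to do with networks whose weights are not artificially small?

We answer both positively. A random unit vector in dimension $d$ has overlap about $d^{-1/2}$ with any fixed direction. When the labels depend on a few directions, an ordinary fan-in initialization is therefore small on those directions. This observation is familiar for two-layer networks \citep{bagj}. We turn it into a description of the predictor that holds at every depth, and that is accurate enough to determine the predicted class while the logits are still vanishing. The resulting well occurs even though the relative change of every weight matrix tends to zero. Appendix~\ref{app:related} compares this with earlier work.

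\paragraph{Our contributions.}
\begin{itemize}
\item We \emph{reduce a deep nonlinear network at standard initialization to a two-factor model at small initialization}. The reduction covers both the plateau and the subsequent loss decay; see Theorem~\ref{thm:reduction}.
\item We \emph{prove a complete accuracy well at every depth}, for cross-entropy, any number of classes, and both training and test accuracy. The classifier at each stage is identified; see Theorem~\ref{thm:well}.
\item We \emph{locate the scale at which the well disappears} on an explicit task. In the neural tangent parameterization it is $H\asymp d^2$; see Theorem~\ref{thm:unary}.
\end{itemize}

\section{Phenomenology}
\label{sec:phen}

We first describe the setting and the behavior that we prove in it. All statements here are consequences of Section~\ref{sec:theory}; we report no experiments.

\paragraph{Tasks.}
Fix $C\ge2$ and a law for $(z,y)\in\mathbb R^k\times[C]$. We assume that the classes are equally likely, that $z$ has all moments, and that $(-z,y)$ has the same law as $(z,y)$. In particular, the class means carry no information. The input is
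\[
x=(z,\xi),\qquad \xi\sim\mathcal N(0,I_d)\ \text{independent of }(z,y).
\]
Initialization and training are invariant under input rotations, so the network is not told which coordinates matter. Let $P$ be the law of $(x,y)$ and $P_N$ the empirical law of $N$ independent samples, with $P_\infty=P$.

\paragraph{Networks and training.}
Fix a depth $L\ge2$. All hidden layers have width $H$, and
\begin{equation}
h_1=W_1x,\qquad h_\ell=H^{-1/2}W_\ell\,\phi(h_{\ell-1}),\qquad
F_\theta(x)=H^{-1}W_L\,\phi(h_{L-1})+H^{-1/2}b .
\end{equation}
The initial entries are independent, $\mathcal N(0,1/d)$ in $W_1$ and $\mathcal N(0,1)$ in the other matrices, and $b(0)=0$. Thus all preactivations have order one. Following \citet{chizat}, the logits are
\[
f=\alpha\,(F_\theta-F_{\theta(0)})\in\mathbb R^C .
\]
The choice $\alpha=\sqrt H$ is the neural tangent (NTK) parameterization \citep{jacot}, with the first-layer convention used in high-dimensional analyses \citep{ba}. The choice $\alpha=1$ is the mean-field one. All parameters follow Euclidean gradient flow on the cross-entropy $\cL_N$ under $P_N$. We use the rescaled time $\tau=\alpha t/H$ and define the \emph{effective initialization scale} $\sigma$ by
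\begin{equation}
\sigma^2=\alpha/d .
\end{equation}

\paragraph{Two examples.}
Suppose that the two classes are centered Gaussians whose covariances differ slightly in many directions. For small $\sigma$, accuracy rises to nearly $100\%$, falls to nearly $50\%$, and returns to nearly $100\%$. Suppose instead that each of $C$ classes consists of $C$ antipodal pairs of clusters, of slightly different norms. Then accuracy rises to $100\%$, falls below $2/C$, and returns to $100\%$.

\paragraph{Relation to loss decay.}
The rise and the collapse both take place while the loss is within $O(\sigma^2)+o(1)$ of its initial value $\log C$. The recovery accompanies a macroscopic decrease of the loss.

\paragraph{Initialization scale and width.}
The relevant comparison is between $\alpha$ and $d$, rather than between $\alpha$ and $1$. In the NTK parameterization, the rise and collapse occur at every width $H=d^{\beta}$ with $1<\beta<2$. We obtain all three stages at width $H=\sigma^4d^2$ for a small constant $\sigma$.

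\section{A heuristic picture of the well at standard initialization}

This section motivates the theorems and is not used in their proofs. Write the block of $W_1$ that acts on $z$ as $d^{-1/2}U$, with $U\in\mathbb R^{H\times k}$. The signal $d^{-1/2}Uz$ is a small perturbation of preactivations dominated by noise. Its first-order effect is odd in $z$, and so is uncorrelated with the labels. Its second-order effect on logit $c$ is
\[
\frac{\sigma^2}{2H}\,z^\top U^\top\bar B_cUz ,
\]
where $\bar B_c$ is the Hessian of the initial network in its first preactivations, averaged over the noise. This is a matrix factorization with initial scale $\sigma$.

\paragraph{Target-driven organization.}
At short times the quadratic form for class $c$ is proportional to the excess second moment of that class. The resulting classifier uses all informative directions and can be very accurate.

\paragraph{Degeneracy bottleneck.}
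Each hidden neuron influences the logits through a Gaussian vector $\gamma\in\mathbb R^C$. This vector selects a combination of the class moments, and the neuron amplifies the leading eigendirection of that combination. Exponential growth favors rare neurons with large $|\gamma|$. Among these it favors the direction of $\gamma$ with the largest growth rate. The predictor therefore concentrates on one direction in output space and one in input space. Such a predictor uses only two classes.

\paragraph{Recruitment and recovery.}
Reversing the sign of the initial readout exchanges growing and decaying modes. Since the readout is symmetrically distributed, the effective kernel cannot degenerate in any quadratic direction. Once the logits reach order one, the neglected directions are learned.

\section{Accuracy Dynamics in Deep Nonlinear Networks under Standard Initialization}
\label{sec:theory}

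The task, the depth and the activation are fixed, and $d\to\infty$. We assume that $\phi\in C^3$, that $\phi',\phi'',\phi'''$ are bounded, and that for $G\sim\mathcal N(0,1)$
\begin{equation}
\E\phi''(G)\neq0,\qquad \E\phi'(sG)\ne0\quad\text{for all }s>0 .
\label{eq:phi}
\end{equation}
GELU, SiLU and softplus qualify, because for each of them $\phi'(u)-\frac12$ is odd and has the sign of $u$. For some fixed $\kappa\in(0,1)$ we also assume
\begin{equation}
H\ge d^{1+\kappa},\qquad \log H=O(\log d),\qquad d^3\le N\le\infty,\qquad \alpha\ge d^{\kappa},\qquad \sigma=O(1).
\label{eq:regime}
\end{equation}

\paragraph{The reduced model.}
Write $W_1(0)=(d^{-1/2}U_0,W_\perp)$, $V=W_L(0)$ and $\mathcal W=(W_\perp,W_2(0),\dots,W_{L-1}(0))$. We use $\E$ for expectation over the data, and $\Ei$ for expectation over $(U_0,V)$ given $\mathcal W$. Regard $F_{\theta(0)}$ as a function $\mathcal F$ of $h_1$, and put
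\[
B_c(\xi)=H\,\nabla^2\mathcal F_c(W_\perp\xi),\qquad \bar B_c=\E B_c(\xi).
\]
The reduced model is the closed system
\begin{equation}
\begin{aligned}
\dot U&=\sum_c\bar B_cUR_c,\quad U(0)=U_0, &\qquad Q_c&=H^{-1}\Ei\big[U^\top\bar B_cU\big],\\
f^\circ_c(z)&=\tfrac{\sigma^2}{2}z^\top Q_cz+b^\circ_c, & R_c&=\E\big[r^\circ_c\,zz^\top\big].
\end{aligned}
\label{eq:reduced}
\end{equation}
Here $\pi^\circ=\softmax f^\circ$ and $r^\circ=\mathbf e_y-\pi^\circ$. At each time, $b^\circ\perp\mathbf 1$ minimizes the population cross-entropy $\cL^\circ$ of $f^\circ$. We write $\pi_\tau=\softmax f$ for the class probabilities of the actual network, and $|\cdot|$ for the Euclidean or Frobenius norm.

\begin{theorem}[Reduction to a two-factor model]
\label{thm:reduction}
For every $\tau_0<\infty$, with probability tending to one and for both $\mu=P_N$ and $\mu=P$,
\[
\int_0^{\tau_0}\E_\mu|\pi_\tau-\pi^\circ_\tau|\,d\tau\le\sigma^2d^{-\kappa/3},
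\qquad
\int_0^{\tau_0}|\cL_N(\tau)-\cL^\circ(\tau)|\,d\tau\le d^{-\kappa/3}.
\]
Moreover, $|\theta(\tau)-\theta(0)|\le d^{-1/3}\sqrt H$ for all $\tau\le\tau_0$.
\end{theorem}

The first error is small relative to $\sigma^2$, the size of the logits on the plateau. The theorem therefore determines the classifier even when $\sigma\to0$ with $d$. Every initial weight matrix has norm at least of order $\sqrt H$, so the relative movement of the weights vanishes. If $H\ge d^{2+\kappa}$, all our results also hold without subtracting $F_{\theta(0)}$; see the end of Appendix~\ref{app:reduction}.

\paragraph{Three accuracy levels.}
For a tuple $\bP=(P_c)_{c\le C}$ of symmetric $k\times k$ matrices, define a centered quadratic predictor and a norm by
\[
g_{\bP}(z)_c=z^\top P_cz-\E[z^\top P_cz],
\qquad
\|\bP\|_\inj=\max_{|\mathbf p|=|\mathbf q|=1}\ \sum_cp_c\,\mathbf q^\top P_c\mathbf q .
\]
The \emph{effective target} $\bT$ is given by
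\[
T_c=\E\big[(\mathbf 1\{y=c\}-1/C)\,zz^\top\big].
\]
We call the task \emph{generic} if the tuple $\bD_1=(p_c\,\mathbf q\mathbf q^\top)_c$ attaining $\|\bT\|_\inj$ is unique, and $g_{\bT}$ and $g_{\bD_1}$ almost surely have unique top-scoring classes. When $z$ has a density, this excludes only a Lebesgue-null set of targets, since a norm is differentiable almost everywhere.

Let $A_{\bT}$ and $A_1$ be the population accuracies of $g_{\bT}$ and $g_{\bD_1}$, and let $A_*$ be the Bayes accuracy. Ties count as errors. The vector $g_{\bD_1}(z)$ is always a multiple of $\mathbf p$, so it predicts at most two classes, and
\begin{equation}
A_1\le 2/C .
\end{equation}
A \emph{quadratic predictor} is one of the form $(z^\top P_cz+b_c)_c$. We call the task \emph{realizable} in either of two cases:
\begin{itemize}
\item[(R1)] the conditional law of $y$ given $z$ is the softmax of a quadratic predictor that almost surely has a unique top-scoring class;
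\item[(R2)] $z$ takes finitely many values, and some quadratic predictor has accuracy one.
\end{itemize}
Let $\Acc_\mu(\tau)$ be the accuracy of the network under $\mu$. We say that \emph{accuracy is within $\varepsilon$ of $A$ around time $\tau$} if
\[
\frac1\tau\int_\tau^{2\tau}|\Acc_\mu(s)-A|\,ds\le\varepsilon\qquad\text{for both }\mu=P_N\text{ and }\mu=P .
\]

\begin{theorem}[Three-stage accuracy dynamics at every depth]
\label{thm:well}
Let the task be generic and let $\varepsilon>0$. There are $\sigma_0>0$ and times $0<2\tau_{\rm org}<\tau_{\rm bot}$, depending only on $\varepsilon$, the task, $L$ and $\phi$, such that the following holds with probability tending to one whenever $\sigma\le\sigma_0$.
\begin{enumerate}
\item Accuracy is within $\varepsilon$ of $A_{\bT}$ around $\tau_{\rm org}$.
\item Accuracy is within $\varepsilon$ of $A_1$ around $\tau_{\rm bot}$, and $|\cL_N(\tau)-\log C|\le\varepsilon$ for all $\tau\le2\tau_{\rm bot}$.
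\item Suppose also that the task is realizable and $\sigma$ is bounded away from zero. Then accuracy is within $\varepsilon$ of $A_*$ around a time $\tau_{\rm rec}>2\tau_{\rm bot}$ that does not depend on $d$. If $N=\infty$ or {\rm(R2)} holds, recovery is permanent: $\Acc_{P_N}(\tau)\ge A_*-\varepsilon$ for all $\tau\ge\tau_{\rm rec}$.
\end{enumerate}
\end{theorem}

Thus every generic realizable task with $A_{\bT}>A_1$ has a complete well, and $A_{\bT}>2/C$ suffices. Binary tasks can have deep wells too.

\begin{corollary}[Two Gaussians]
\label{cor:gauss}
Let the two classes have $z\sim\mathcal N(0,I\pm D)$, where $D=\diag(D_1,\dots,D_k)$ and $\frac12\ge|D_1|>|D_j|$ for all $j>1$. The task is generic and realizable, and
\[
A_*\ge A_{\bT}\ge1-\frac{9}{2\sum_jD_j^2},\qquad A_1\le\frac{1+|D_1|}{2}.
\]
\end{corollary}

\paragraph{Unary operations hidden in noise.}
Let $o:[k]\to[C]$ take each value $k/C$ times. Draw $j\in[k]$ and a sign uniformly, and set
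\begin{equation}
z=\pm\sqrt{\omega_j}\,\mathbf e_j,\qquad y=o(j).
\label{eq:unary}
\end{equation}
This is a sign-symmetric version of the unary operations of \citet{gusev}. Here the three levels are exact, and we can also treat large $\sigma$.

\begin{theorem}[The well disappears at $\alpha\asymp d$]
\label{thm:unary}
There is $\varepsilon_0=\varepsilon_0(k,C)>0$ such that, for any distinct $\omega_1,\dots,\omega_k\in[1,1+\varepsilon_0]$, there are $0<\sigma_-<\sigma_+$ with the following properties. Let $\sigma$ be bounded away from zero.
\begin{enumerate}
\item If $\sigma\le\sigma_-$, there are fixed times $\tau_{\rm org}<\tau_{\rm bot}<\tau_{\rm rec}$ around which accuracy is within $o(1)$, in probability, of
\[
1,\qquad \frac1C+\frac{C-1}{k},\qquad 1,
\]
respectively.
\item If $\sigma\ge\sigma_+$, then $\int_0^{\tau_0}(1-\Acc_\mu(\tau))\,d\tau\to0$ in probability, for every $\tau_0$ and both $\mu$.
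\end{enumerate}
\end{theorem}

For $k=C^2$ the middle level is below $2/C$. In the NTK parameterization the two cases are $H\le\sigma_-^4d^2$ and $H\ge\sigma_+^4d^2$.

\section{Discussion}

\paragraph{The well does not require small weights.}
The control parameter is the size of the initialization on the directions that the task uses, and high dimension makes it small. The bottleneck also needs no visible degeneration of the network. The weights stay close to their random initial values, and the collapse occurs in the small part of the function that depends on the signal.

\paragraph{Limitations and future directions.}
We prove the rise and collapse throughout the regime \eqref{eq:regime} with small $\sigma$, but recovery only when $\sigma$ is bounded away from zero. Recovery at NTK width $H=d^\beta$ with $\beta<2$ remains open. Apart from permanent recovery, our accuracy statements are averages over time windows. They do not exclude excursions that occupy a vanishing fraction of the time. We do not cover ReLU, the mean-field value $\alpha=1$, or parameterizations in which the first layer learns $d$ times more slowly. The requirement $N\ge d^3$ is probably not optimal. Finally, MNIST and CIFAR-10 have informative class means, so the wells observed on them lie outside these theorems.

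\subsection*{AI use statement}
This manuscript, including its proofs, was written by an AI system.

\appendix

\section{Related Work}
\label{app:related}

\subsection{Nonmonotone accuracy}
The accuracy well, its three stages, and the comparison between a target and its leading component are due to \citet{gusev}. Transient errors caused by unequal mode growth appear earlier in \citet{saxe}. Both theories concern linear networks. In our setting the target is a tensor, and the bottleneck is selected by the Gaussian tails of the readout. The well persists for $N=\infty$. This distinguishes it from epoch-wise double descent \citep{nakkiran} and grokking \citep{kumar}, which involve a gap between training and test performance.

\subsection{Second-order expansions around initialization}
\citet{bailee} and \citet{nichani} use the quadratic Taylor term of a two-layer network to improve on kernel methods. They modify training by randomization or regularization and characterize its outcome. \citet{kumar} study the output scale $\alpha$ in a two-layer model with a quadratic activation. We follow unmodified gradient flow at any depth, with an error smaller than the plateau predictor itself. We claim no improvement in sample complexity. The sign symmetry in Proposition~\ref{prop:recovery} is a matrix analogue of the conservation law for diagonal networks in \citet{woodworth}.

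\subsection{Feature learning in high dimension}
Slow escape from an overlap of order $d^{-1/2}$ is the subject of \citet{bagj}. For two-layer networks, its relation to power iteration and to the Hessian is developed by \citet{zhang} and \citet{mw}. Incremental learning is analyzed by \citet{bevw} and, beyond small initialization, by \citet{zhou}. \citet{dandi} develop a spectral theory of hierarchical feature learning. Our examples are close to the tasks of \citet{ghorbani} and \citet{refinetti}. To our knowledge, none of these works establishes a rise and collapse of accuracy on the plateau.

\section{Proofs}

\paragraph{Conventions.}
For hidden vectors and for parameter arrays, $\langle u,v\rangle=u\cdot v/H$ and $\|u\|=|u|/\sqrt H$. Products of hidden vectors are entrywise, and $\widehat W_\ell=H^{-1/2}W_\ell(0)$. We work on the event
\[
\mathcal G=\big\{\|W_\perp\|_\op\le3\sqrt{H/d},\quad \|\widehat W_\ell\|_\op\le3\ \text{ for }2\le\ell\le L-1\big\},
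\]
which depends only on $\mathcal W$ and has probability tending to one. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $d$ or on $\mathcal W\in\mathcal G$. They may depend on the horizon $\tau_0$. We write $X\prec a$ if $\mathbb P(X>d^{\epsilon}a)\to0$ for every $\epsilon>0$. The Gaussian concentration, Hanson--Wright and Chevet inequalities are used in their standard forms \citep{vershynin}.

\subsection{The initial network and the reduced model}

Let $g_\ell(\xi)$ be the preactivations of the initial network on the input $(0,\xi)$, and let $v_c$ be row $c$ of $V$. Suppressing the class index, define
\begin{gather*}
J_1=I,\qquad J_{\ell+1}=\widehat W_{\ell+1}\diag(\phi'(g_\ell))J_\ell,\\
\beta^0_{L-1}=v_c,\qquad \delta^0_\ell=\phi'(g_\ell)\beta^0_\ell,\qquad \beta^0_{\ell-1}=\widehat W_\ell^\top\delta^0_\ell .
\end{gather*}
The chain rule gives
\begin{equation}
B_c(\xi)=\sum_{\ell=1}^{L-1}J_\ell^\top\diag\big(\phi''(g_\ell)\beta_\ell^0\big)J_\ell .
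\label{eq:hess}
\end{equation}
On $\mathcal G$ we have $\|J_\ell\|_\op\lesssim1$. Given $\mathcal W$ and $\xi$, every entry of $\beta^0_\ell$ is a centered Gaussian of bounded variance. Put $K(\xi)=1+\max_{\ell,c}\|\beta^0_\ell\|_\infty$. For fixed $n$ and $s$, uniformly in $\xi$,
\begin{equation}
\|B_c(\xi)\|_\op\lesssim K,\qquad \Ei K^n\lesssim(\log d)^{n/2},\qquad \Ei e^{sK}\le e^{O(\sqrt{\log d})}=d^{o(1)} .
\label{eq:K}
\end{equation}

For a tuple $\bP$, define
\[
\cB(\bP)=\sum_c\bar B_c\otimes P_c,\qquad Z(\bP)=H^{-1}\Ei\tr e^{\cB(\bP)},\qquad \nu=H^{-1}\Ei\tr\bar B_1^2 .
\]
The matrices $\bar B_c$ are one linear function of the independent Gaussian vectors $v_c$. Hence
\begin{equation}
H^{-1}\Ei\tr[\cB(\bP)\cB(\bP')]=\nu\,\bP\cdot\bP' .
\label{eq:iso}
\end{equation}
In \eqref{eq:reduced}, the path $\bR$ depends only on $\mathcal W$. Thus $U=SU_0$, where the propagator $S$ solves $\dot S=\cB(\bR)S$, $S(0)=I$, and is independent of $U_0$. Integrating out $U_0$,
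\begin{equation}
\bQ\cdot\bP=H^{-1}\Ei\tr[\cB(\bP)SS^\top],\qquad
\dot\bQ\cdot\bP=2H^{-1}\Ei\tr[\cB(\bP)\cB(\bR)SS^\top].
\label{eq:Q}
\end{equation}
Residuals are bounded, so $|\bR|\le2\E|z|^2$. All propagators within $[0,\tau_0]$ therefore have operator norm at most $\Sigma=\exp(c_0\E K)$, for a constant $c_0$. By \eqref{eq:K} and Jensen's inequality, every moment of $\Sigma$ is $d^{o(1)}$.

\begin{lemma}[Regularity of the reduced model]
\label{lem:reg}
System \eqref{eq:reduced} has a unique global solution, with $\bQ(0)=0$ and $b^\circ(0)=0$. On $[0,\tau_0]$,
\[
|\bQ|+|\dot\bQ|\lesssim1,\qquad |\dot b^\circ|\lesssim\sigma^2,\qquad \dot\bQ=2\nu\bR+O(\tau),
\]
where the last constant does not depend on $\sigma$. Let $\bQ^0(\tau)=\nabla Z(2\tau\bT)$ and let $\Pi$ be the projection onto $\mathbf 1^\perp$. Then
\begin{equation}
\pi^\circ_\tau(z)=\frac1C\mathbf 1+\frac{\sigma^2}{2C}\,\Pi g_{\bQ^0(\tau)}(z)+O\big(\sigma^4(1+|z|^4)\big).
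\label{eq:micro}
\end{equation}
\end{lemma}

\begin{proof}
For a random matrix $X$, let $\|X\|_{(n)}^n$ be the $\Ei$-expectation of the normalized trace of $(X^\top X)^{n/2}$. By \eqref{eq:hess} and the triangle inequality, $\|\bar B_c\|_{(n)}\lesssim\sqrt n$, uniformly in $n$. Expand $S$ in iterated integrals and apply H\"older's inequality. For every path with $|\bR|\le2\E|z|^2$ and every fixed $n$,
\[
\|S(\tau)-I\|_{(n)}\le\sum_{j\ge1}\frac{(c\tau)^j(jn)^{j/2}}{j!}\lesssim\tau .
\]
The same bound holds for propagators started at later times. Together with \eqref{eq:iso} and \eqref{eq:Q}, it gives the estimates on $\bQ$ and $\dot\bQ$. Duhamel's formula gives, for two paths,
\begin{equation}
|\bQ(\tau)-\bQ'(\tau)|\lesssim\int_0^\tau|\bR-\bR'|\,ds .
\label{eq:duhamel}
\end{equation}
The loss is smooth and coercive in $b\perp\mathbf 1$, with positive definite Hessian. So $b^\circ$ and $\bR$ are smooth functions of $\sigma^2\bQ$, equal to $0$ and $\bT$ at the origin. This bounds $\dot b^\circ$, and Picard iteration with \eqref{eq:duhamel} gives existence and uniqueness.

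The constant path $\bR\equiv\bT$ has $SS^\top=e^{2\tau\cB(\bT)}$, and so produces $\bQ^0$. Since $\bR=\bT+O(\sigma^2)$, we get $\bQ=\bQ^0+O(\sigma^2)$. Expanding the softmax and using the optimality condition $\E\pi^\circ=\mathbf 1/C$ proves \eqref{eq:micro}.
\end{proof}

\subsection{Reduction to the two-factor model}
\label{app:reduction}

Define a reference trajectory $\theta^*(\tau)$ by changing two parts of $\theta(0)$. Replace $U_0$ by $U(\tau)$, and set $b=\sqrt H\,b^\circ(\tau)/\alpha$. The first-order changes of the forward and backward signals caused by $z$ are
\[
a_\ell=d^{-1/2}J_\ell Uz,\qquad
\beta^1_{L-1}=0,\qquad
\delta^1_\ell=\phi''(g_\ell)a_\ell\beta^0_\ell+\phi'(g_\ell)\beta^1_\ell,\qquad
\beta^1_{\ell-1}=\widehat W_\ell^\top\delta^1_\ell .
\]
They are linear in $z$, and $\delta^1_1=B_c(\xi)a_1$. Put
\[
\eta=\max_{\ell,c}\big(\|a_\ell\|_\infty+\|\beta_\ell^1\|_\infty\big),\qquad
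\Upsilon=1+d^{-1/2}|\xi|+\eta,\qquad \Gamma=K\Upsilon^3 .
\]
Given everything except $U_0$, the entries of $a_\ell$ and $\beta^1_\ell$ are centered Gaussians with standard deviation $\lesssim d^{-1/2}K\Sigma|z|$. Hence, uniformly in $\tau\le\tau_0$,
\begin{equation}
\Ei\E\,\eta^n\le d^{-n/2+o(1)},\qquad \Ei\E\,\Gamma^2\lesssim\log d .
\label{eq:eta}
\end{equation}
For a parameter increment $\Delta=(\Delta_1,\dots,\Delta_L,\Delta_b)$, let $|\Delta|_x=\|\Delta\|+\|\Delta_1x\|$. Write $\widetilde\phi_\ell=\phi(g_\ell)+\phi'(g_\ell)a_\ell$ and $\widetilde\delta_\ell=\delta^0_\ell+\delta^1_\ell$. Define an approximate Jacobian $\Lambda=\Lambda_\tau(x)$ by
\begin{align*}
(\Lambda\Delta)_c={}&\langle\widetilde\delta_1,\Delta_1x\rangle+\langle\Delta_{L,c},\widetilde\phi_{L-1}\rangle+H^{-1/2}\Delta_{b,c}\\
&+H^{-1/2}\sum_{\ell=2}^{L-1}\Big(\langle\delta^0_\ell,\Delta_\ell\widetilde\phi_{\ell-1}\rangle+\langle\delta^1_\ell,\Delta_\ell\phi(g_{\ell-1})\rangle\Big).
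\end{align*}

\begin{lemma}[The Jacobian near the reference]
\label{lem:jac}
For all $x$, all $\|\Delta\|\le1$ and all $\Delta'$,
\begin{equation}
|DF_{\theta^*+\Delta}(x)\Delta'-\Lambda\Delta'|\lesssim\Gamma\,(\eta^2+|\Delta|_x)\,|\Delta'|_x .
\label{eq:jac}
\end{equation}
Moreover, if $\Delta_U$ is the block of $\Delta_1$ acting on $z$, then
\begin{equation}
\E[r^\circ\cdot\Lambda\Delta]=\langle d^{-1/2}\dot U,\Delta_U\rangle .
\label{eq:drift}
\end{equation}
\end{lemma}

\begin{proof}
Let $h_\ell,\beta_\ell,\delta_\ell$ be the exact signals at $\theta^*+\Delta$. Put $\chi=\eta^2+|\Delta|_x$ and $\rho_\ell=h_\ell-g_\ell-a_\ell$. We have $\|H^{-1/2}\Delta_\ell\|_\op\le\|\Delta\|$, $\|\widetilde\phi_\ell\|\lesssim\Upsilon$ and $\|\delta_\ell\|\lesssim K$.

\emph{Forward pass.} Taylor's theorem gives $\|\phi(h_\ell)-\widetilde\phi_\ell\|\lesssim\|\rho_\ell\|+\eta^2$. Also $\rho_1=\Delta_1x$ and
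\[
\rho_{\ell+1}=\widehat W_{\ell+1}(\phi(h_\ell)-\widetilde\phi_\ell)+H^{-1/2}\Delta_{\ell+1}\phi(h_\ell).
\]
By induction,
\begin{equation}
\|\rho_\ell\|+\|\phi(h_\ell)-\widetilde\phi_\ell\|\lesssim\eta^2+\Upsilon|\Delta|_x .
\label{eq:fwd}
\end{equation}

\emph{Backward pass.} With $\widetilde\beta_\ell=\beta_\ell^0+\beta_\ell^1$,
\[
\delta_\ell-\widetilde\delta_\ell=\phi'(h_\ell)(\beta_\ell-\widetilde\beta_\ell)
+\big(\phi'(h_\ell)-\phi'(g_\ell)-\phi''(g_\ell)a_\ell\big)\beta^0_\ell
+\big(\phi'(h_\ell)-\phi'(g_\ell)\big)\beta^1_\ell .
\]
The last two terms have norm $\lesssim(K+\eta)(\|\rho_\ell\|+\eta^2)$. Only the reference signals need entrywise bounds here. Further, $\|\beta_{L-1}-\widetilde\beta_{L-1}\|\le\|\Delta\|$ and
$\|\beta_{\ell-1}-\widetilde\beta_{\ell-1}\|\lesssim\|\delta_\ell-\widetilde\delta_\ell\|+K\|\Delta\|$. So $\|\delta_\ell-\widetilde\delta_\ell\|\lesssim K\Upsilon^2\chi$.

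The exact gradient in a hidden matrix is proportional to $\delta_\ell\phi(h_{\ell-1})^\top$. Its normalized error is therefore at most a constant times
\[
\|\delta_\ell\|\,\|\phi(h_{\ell-1})-\widetilde\phi_{\ell-1}\|+\|\delta_\ell-\widetilde\delta_\ell\|\,\|\widetilde\phi_{\ell-1}\|+\|\delta^1_\ell\|\,\|a_{\ell-1}\|\lesssim\Gamma\chi .
\]
The first and last layers use only the backward and forward bounds, respectively. This proves \eqref{eq:jac}.

For fixed $\xi$, $(\Lambda\Delta)_c$ is a polynomial in $z$ of degree at most two, with quadratic part $d^{-1/2}\langle B_c(\xi)Uz,\Delta_Uz\rangle$. The residual $r^\circ$ is a function of $(z,y)$. It satisfies $\E r^\circ=0$ by the choice of $b^\circ$, and $\E[r^\circ z^\top]=0$ by sign symmetry. Only the quadratic part survives, which gives \eqref{eq:drift}.
\end{proof}

\begin{lemma}[The predictor at the reference]
\label{lem:ref}
The mismatch $\mathcal E_0=\alpha(F_{\theta^*}-F_{\theta(0)})-f^\circ$ satisfies $\Ei\E|\mathcal E_0|^2\le\sigma^4d^{-\kappa+o(1)}$, uniformly in $\tau\le\tau_0$.
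\end{lemma}

\begin{proof}
Take $\Delta=0$ above. Telescoping through the layers gives the exact identity
\[
\mathcal F_c(g_1+a_1)-\mathcal F_c(g_1)=\langle\delta_1^0,a_1\rangle+\sum_\ell\big\langle\beta^0_\ell,\ \phi(h_\ell)-\phi(g_\ell)-\phi'(g_\ell)(h_\ell-g_\ell)\big\rangle .
\]
Entrywise, the second argument is $\frac12\phi''(g_\ell)a_\ell^2+O(|a_\ell|^3+|a_\ell\rho_\ell|+\rho_\ell^2)$. Since $\|\rho_\ell\|\lesssim\eta^2$ by \eqref{eq:fwd},
\begin{equation}
\mathcal F_c(g_1+a_1)-\mathcal F_c(g_1)=\langle\delta^0_1,a_1\rangle+\frac1{2d}\langle Uz,B_c(\xi)Uz\rangle+O\big(K(\eta^3+\eta^4)\big).
\label{eq:taylor}
\end{equation}
The first term is Gaussian in $U_0$, with second moment at most $d^{o(1)}/(dH)$. The last has second moment at most $d^{-3+o(1)}$.

The quantity $\langle Uz,B_c(\xi)Uz\rangle$ is a quadratic form in $U_0$. Its variance over $U_0$ is $\lesssim K^2\Sigma^4|z|^4/H$, and its mean is
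\[
Y=H^{-1}\tr[(B_c(\xi)\otimes zz^\top)SS^\top].
\]
We differentiate $Y$ in $(\xi,V)$, writing $\partial$ for an increment. In \eqref{eq:hess}, bound the differentiated diagonal factor in Frobenius norm and the other factors in operator norm. This gives $|\partial B_c|\lesssim K|\partial g_1|+|\partial V|$, where $|\partial g_1|\le3\sqrt{H/d}\,|\partial\xi|$. Duhamel's formula gives $|\partial S|\lesssim\Sigma^2|\partial V|$. Hence
\[
|\partial Y|\lesssim K\Sigma^3|z|^2\big(d^{-1/2}|\partial\xi|+H^{-1/2}|\partial V|\big).
\]
By the Gaussian Poincar\'e inequality, the variance of $Y$ over $(\xi,V)$ is at most $|z|^4d^{-1+o(1)}$. Its mean is $z^\top Q_cz$ by \eqref{eq:Q}.

So \eqref{eq:taylor} equals $z^\top Q_cz/(2d)$, up to an error with second moment $d^{-2+o(1)}(d^{-1}+d/H)\le d^{-2-\kappa+o(1)}$. Subtract the same identity at time zero and multiply by $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
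The idea is that convexity of the loss in the logits makes the large factor $\alpha$ act as damping on the distance to the reference. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

\emph{Step 1: good events.}
The function $\sup_{|w|=1}(\sum_i(w\cdot\xi_i)^4)^{1/4}$ of the sample is $1$-Lipschitz, and has mean at most $\sqrt d+(3N)^{1/4}$ by Chevet's inequality. So, with probability tending to one, $\E_\mu(w\cdot x)^4\lesssim|w|^4$ for all $w$ and both $\mu$. Minkowski's inequality over the rows of $\Delta_1$ then gives
\begin{equation}
\E_\mu|\Delta|_x^4\lesssim\|\Delta\|^4\qquad\text{for all }\Delta .
\label{eq:L4}
\end{equation}
Define $\zeta(\tau)$ by $\langle\dot\theta^*,\Delta\rangle=\E_{P_N}[r^\circ\cdot\Lambda\Delta]+\langle\zeta,\Delta\rangle$. By \eqref{eq:drift}, it has two parts. One is the velocity of the reference bias, of norm $|\dot b^\circ|/\alpha\lesssim1/d$. The other is a sampling error. Since $|\Lambda\Delta|\lesssim K\Upsilon^2(1+|x|)\|\Delta\|$, its second moment is at most $d^{1+o(1)}/N$.

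The reference does not depend on the sample. Markov's inequality, \eqref{eq:eta} and Lemma~\ref{lem:ref} therefore give, for both $\mu$,
\begin{equation}
\int_0^{\tau_0}\big(\|\zeta\|^2+\|\Gamma\eta^2\|_\mu^2\big)\prec d^{-2},\qquad
\int_0^{\tau_0}\|\mathcal E_0\|_\mu^2\prec\sigma^4d^{-\kappa},\qquad
\int_0^{\tau_0}\|\Gamma\|_\mu\le(\log d)^{2/3},
\label{eq:good}
\end{equation}
the last with probability tending to one.

\emph{Step 2: the energy estimate.}
Gradient flow exists for all time, because the loss is nonnegative with locally Lipschitz gradient. Let $\Delta=\theta-\theta^*$, so that $\Delta(0)=0$. We argue up to the first time that $\|\Delta\|=1$. Put $\mathcal E_1=\Gamma(\eta^2+|\Delta|_x)|\Delta|_x$. Apply \eqref{eq:jac} at $\theta$, and integrate it along the segment from $\theta^*$ to $\theta$:
\begin{equation}
DF_\theta\Delta=\Lambda\Delta+O(\mathcal E_1),\qquad f-f^\circ=\alpha\Lambda\Delta+\mathcal E_0+O(\alpha\mathcal E_1).
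\label{eq:split}
\end{equation}
By \eqref{eq:L4}, $\E_\mu\mathcal E_1\lesssim\|\Gamma\|_\mu\|\Delta\|^2+\|\Gamma\eta^2\|_\mu\|\Delta\|$. Gradient flow reads
$\langle\dot\theta,\Delta\rangle=\E_{P_N}[(\mathbf e_y-\pi)\cdot DF_\theta\Delta]$. Since residuals are bounded,
\[
\frac12\frac{d}{d\tau}\|\Delta\|^2=-\frac1\alpha\E_{P_N}\big[(\pi-\pi^\circ)\cdot(f-f^\circ-\mathcal E_0)\big]-\langle\zeta,\Delta\rangle+O(\E_{P_N}\mathcal E_1).
\]
By Pinsker's inequality,
\[
\mathcal D:=\E_{P_N}[(\pi-\pi^\circ)\cdot(f-f^\circ)]=\E_{P_N}\big[{\rm KL}(\pi\|\pi^\circ)+{\rm KL}(\pi^\circ\|\pi)\big]\ge\|\pi-\pi^\circ\|_{P_N}^2 .
\]
Young's inequality now yields
\[
\frac{d}{d\tau}\|\Delta\|^2+\frac{\mathcal D}{\alpha}\le c\,\|\Gamma\|_{P_N}\|\Delta\|^2+\frac1\alpha\|\mathcal E_0\|^2_{P_N}+\|\zeta\|^2+\|\Gamma\eta^2\|_{P_N}^2 .
\]
By \eqref{eq:good} the Gronwall factor is $d^{o(1)}$. The assumption $\alpha\ge d^\kappa$ gives $d^{-2}\le\sigma^2d^{-1-\kappa}=\sigma^4d^{-\kappa}/\alpha$. Hence
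\begin{equation}
\sup_{\tau\le\tau_0}\|\Delta\|^2\prec\sigma^2d^{-1-\kappa},\qquad \int_0^{\tau_0}\mathcal D\prec\sigma^4d^{-\kappa}.
\label{eq:main}
\end{equation}
In particular $\|\Delta\|$ does not reach one, and the first claim holds for $\mu=P_N$. Since $\sup_\tau\|\dot\theta^*\|\prec d^{-1/2}$, the bound on $\theta(\tau)-\theta(0)$ follows too. For later use, \eqref{eq:good} and \eqref{eq:main} give
\begin{equation}
\int_0^{\tau_0}\E_\mu\big(|\mathcal E_0|+\alpha\mathcal E_1\big)\prec\sigma^2d^{-\kappa/2}\qquad\text{for both }\mu .
\label{eq:rem}
\end{equation}

\emph{Step 3: test data.}
Let $\Psi_\Delta(x)=|\softmax(f^\circ+\alpha\Lambda\Delta)-\pi^\circ|$. By \eqref{eq:split} and \eqref{eq:rem}, we may replace $|\pi-\pi^\circ|$ by $\Psi_{\Delta(\tau)}$ under either measure. The vector contraction inequality of \citet{maurer} states that, for $1$-Lipschitz functions $\psi_i$ and independent signs,
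$\E\sup_w\sum_i\epsilon_i\psi_i(w_i)\le\sqrt2\,\E\sup_w\sum_{i,c}\epsilon_{ic}w_{ic}$.
Combining it with symmetrization shows that, for each $\tau$, the expectation of
\[
\sup_{\|\Delta\|\le d^{-1/2}}(\E_P-\E_{P_N})\Psi_\Delta
\]
is at most $\alpha d^{-1/2}(d^{1+o(1)}/N)^{1/2}\le\sigma^2d^{-1/2+o(1)}$. The supremum is nonnegative. Integrating over $\tau$ and applying Markov's inequality proves the first claim for $\mu=P$.

\emph{Step 4: the loss.}
The training losses of $f$ and $f^\circ$ differ by
$\E_{P_N}{\rm KL}(\pi^\circ\|\pi)-\E_{P_N}[r^\circ\cdot(f-f^\circ)]$.
The first term is at most $\mathcal D$. Up to \eqref{eq:rem}, the second has absolute value $\alpha|\langle\dot\theta^*-\zeta,\Delta\rangle|$, whose integral is $\prec d^{-\kappa/2}$. Finally, the training loss of $f^\circ$ has mean $\cL^\circ$ and variance $O(1/N)$.
\end{proof}

If $F_{\theta(0)}$ is not subtracted, $\mathcal E_0$ gains the term $\alpha F_{\theta(0)}$. Its second moment is $O(\alpha^2/H)$, which is $O(\sigma^4d^{-\kappa})$ when $H\ge d^{2+\kappa}$. The proofs are otherwise unchanged.

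\subsection{Target-driven organization}

Lemma~\ref{lem:reg}, applied with $\sigma=0$, gives
\begin{equation}
\bQ^0(\tau)=2\nu\tau\bT+O(\tau^2).
\label{eq:org}
\end{equation}
We must show that $\nu$ stays positive, that is, that averaging over the noise does not destroy the Hessian. The same calculation gives a simpler form of $\bar B_c$. Define $J^\sharp_\ell$, $\beta^\sharp_{\ell,c}$ and $B^\sharp_c$ like $J_\ell$, $\beta^0_\ell$ and \eqref{eq:hess}, with $\phi'(g_\ell)$ and $\phi''(g_\ell)$ replaced by their averages $\bar\phi'_\ell$ and $\bar\phi''_\ell$ over $\xi$.

\begin{lemma}[Decorrelation of the Hessian]
\label{lem:decor}
There are constants $\nu_*>0$ and $\lambda_\ell>0$, with $\lambda_1=1$, such that in probability
\[
\nu\to\nu_*,\qquad H^{-1}\Ei|\bar B_c-B_c^\sharp|^2\to0,\qquad H^{-1}|\diag(\bar\phi'_\ell)J^\sharp_\ell|^2\to\lambda_{\ell+1}.
\]
\end{lemma}

\begin{proof}
Let $u,u'\in\mathbb R^H$ be independent standard Gaussian vectors. A \emph{run} is the recursion starting from $(u_1,u_1',\hat m_1)=(u,u',0)$, with
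\[
m_\ell=\phi''(g_\ell)u_\ell u'_\ell+\phi'(g_\ell)\hat m_\ell,\qquad
(u_{\ell+1},u'_{\ell+1},\hat m_{\ell+1})=\widehat W_{\ell+1}\big(\phi'(g_\ell)u_\ell,\ \phi'(g_\ell)u'_\ell,\ m_\ell\big).
\]
If every $g_\ell$ is evaluated at the same $\xi$, the average of $v_c\cdot m_{L-1}$ over the noise is $u^\top\bar B_cu'$. If each occurrence of each $g_\ell$ has its own independent copy of $\xi$, the average is $u^\top B^\sharp_cu'$.

Take two runs, each of either kind, that share $u,u'$ but no copy of $\xi$. Mark the second with a dagger. Integrating out $v_c,u,u'$ shows that each of
\[
H^{-1}\Ei\tr\bar B_c^2,\qquad H^{-1}\Ei\tr(\bar B_cB_c^\sharp),\qquad H^{-1}\Ei\tr(B_c^\sharp)^2
\]
is the conditional expectation of $\langle m_{L-1},m^\dagger_{L-1}\rangle$ given $\mathcal W$, for a suitable pair of runs. We show that the limit does not depend on the pair.

We use the usual propagation of Gaussian covariances \citep{poole}. Given the lower layers, the coordinates of finitely many vectors $\widehat W_{\ell+1}w$ are independent across neurons and Gaussian, with covariances $\langle w,w'\rangle$. By induction and the law of large numbers, the empirical law of the coordinates at layer $\ell$ converges in probability, with all moments, to a deterministic centered Gaussian law. In this limit the four families $\{g_\ell\}$, $\{u_\ell\}$, $\{u_\ell'\}$, $\{\hat m_\ell\}$ are independent, because they have different parities under $u\to-u$ and $u'\to-u'$.

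Two distinct copies of $\xi$ give a limiting pair $(G_\ell,G_\ell^\dagger)$ whose law depends only on $\ell$. For $\ell=1$ it is a pair of independent standard Gaussians. A centered Gaussian pair with equal variances and nonnegative covariance is conditionally i.i.d., so
\begin{equation}
\E[\varphi(G_\ell)\varphi(G^\dagger_\ell)]\ge(\E\varphi(G_\ell))^2
\label{eq:pos}
\end{equation}
for every square-integrable $\varphi$. Taking $\varphi=\phi$ shows inductively that the covariance stays nonnegative. The variance stays positive because $\phi\not\equiv0$.

Let $\kappa'_\ell$ and $\kappa''_\ell$ be the left side of \eqref{eq:pos} for $\varphi=\phi'$ and $\varphi=\phi''$. The limits $\lambda_\ell$ of $\langle u_\ell,u_\ell^\dagger\rangle$ and $\nu_\ell$ of $\langle m_\ell,m^\dagger_\ell\rangle$ satisfy
\[
\lambda_{\ell+1}=\kappa'_\ell\lambda_\ell,\qquad \nu_\ell=\kappa''_\ell\lambda_\ell^2+\kappa'_\ell\nu_{\ell-1},\qquad \lambda_1=1,\quad\nu_0=0,
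\]
for every pair of runs. By \eqref{eq:phi} and \eqref{eq:pos}, $\kappa'_\ell>0$, $\kappa''_\ell\ge0$ and $\kappa_1''>0$. So $\lambda_\ell>0$ and $\nu_*:=\nu_{L-1}>0$.

On $\mathcal G$, the entries of $u_\ell$ and $u_\ell'$ are conditionally Gaussian with bounded variance. The inner products above are therefore uniformly integrable, and their conditional expectations converge too. This proves the first two claims. The third quantity is the conditional expectation of $\langle\phi'(g_\ell)u_\ell,\phi'(g_\ell^\dagger)u^\dagger_\ell\rangle$ for two runs of the second kind.
\end{proof}

\subsection{The degeneracy bottleneck}

For $C>2$ the matrices $T_c$ need not commute, so $\cB(\bT)$ does not split into independent modes. We show instead that the tail of its spectrum comes from individual neurons.

Index the $(L-1)H$ hidden neurons by $i$. For a neuron $i$ in layer $\ell$, let $\jmath_i$ be its row of $\lambda_\ell^{-1/2}J_\ell^\sharp$. Let $\gamma_i\in\mathbb R^C$ collect its entries of $\lambda_\ell\bar\phi''_\ell\beta^\sharp_{\ell,c}$ over $c$. Given $\mathcal W$, we have $\gamma_i\sim\mathcal N(0,\varsigma_i^2I_C)$ with $\varsigma_i\lesssim1$. Moreover,
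\begin{equation}
\cB^\sharp(\bP):=\sum_cB^\sharp_c\otimes P_c=\sum_i\jmath_i\jmath_i^\top\otimes P(\gamma_i),\qquad P(\gamma):=\sum_c\gamma_cP_c .
\label{eq:sites}
\end{equation}
The matrix with rows $\jmath_i$ has bounded operator norm, and $\|P(\gamma)\|_\op\le|\gamma|\,\|\bP\|_\inj$.

\begin{lemma}[Small sets of neurons are nearly orthogonal]
\label{lem:rip}
For every $\epsilon\in(0,1)$ there is $\epsilon'>0$ such that, with probability tending to one, for every set $I$ of at most $\epsilon'H$ neurons the Gram matrix of $(\jmath_i)_{i\in I}$ has spectrum in $[1-\epsilon,1+\epsilon]$.
\end{lemma}

\begin{proof}
Fix a unit coefficient vector $w=(w_1,\dots,w_{L-1})$. Layer one contributes $w_1$ to $\sum_iw_i\jmath_i$. Layer $\ell\ge2$ contributes $\lambda_\ell^{-1/2}X_\ell^\top\widehat W_\ell^\top w_\ell$, where $X_\ell=\diag(\bar\phi'_{\ell-1})J^\sharp_{\ell-1}$ depends only on the lower layers. By Lemma~\ref{lem:decor}, we may assume that $\|X_\ell\|_\op\lesssim1$ and $|X_\ell|^2/H=\lambda_\ell+o(1)$. These events involve only the lower layers and do not depend on $w$.

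Given the lower layers, $\widehat W_\ell^\top w_\ell\sim\mathcal N(0,|w_\ell|^2I/H)$. The Hanson--Wright inequality controls the squared norm of the contribution of layer $\ell$. A Gaussian tail bound controls its inner product with the contributions of the lower layers. Summing over $\ell$,
\[
\Big|\,\big|\textstyle\sum_iw_i\jmath_i\big|^2-1\Big|\le\epsilon/2
\]
except with probability $O(e^{-c\epsilon^2H})$. For each support of size $n=\lfloor\epsilon'H\rfloor$, take a $1/4$-net of the unit sphere. There are at most $\binom{LH}{n}9^n$ points in total, which is below $e^{c\epsilon^2H/2}$ for small $\epsilon'$. The norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on such a net. A union bound finishes the proof.
\end{proof}

\begin{proposition}[Rank-one collapse]
\label{prop:collapse}
Suppose that $\bD_1$ is unique. For every $\varepsilon>0$ there is $\tau_1$ such that, for each fixed $\tau_2>\tau_1$, with probability tending to one,
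\[
|\bQ^0(\tau)|\ge1,\qquad\Big|\frac{\bQ^0(\tau)}{|\bQ^0(\tau)|}-\bD_1\Big|\le\varepsilon\qquad\text{for all }\tau\in[\tau_1,\tau_2].
\]
\end{proposition}

\begin{proof}
Let $\psi(s)=\log\big(H^{-1}\sum_ie^{\varsigma_i^2s^2/2}\big)$. By Lemma~\ref{lem:decor} and \eqref{eq:sites},
$\nu_*-o(1)\le H^{-1}\Ei|B_1^\sharp|^2\lesssim H^{-1}\sum_i\varsigma_i^2$. With Jensen's inequality and $\varsigma_i\lesssim1$, this gives
\begin{equation}
\psi(s)\gtrsim s^2,\qquad 0\le\psi'(s)\lesssim s\qquad(s\ge0).
\label{eq:psi}
\end{equation}

\emph{Step 1: to leading order, $\log Z$ depends only on $\|\cdot\|_\inj$.}
We claim that for every $\epsilon>0$ there is $c_\epsilon$ such that, on any fixed bounded set of tuples, with probability tending to one,
\begin{equation}
\big|\log Z(\bP)-\psi(\|\bP\|_\inj)\big|\le\epsilon\|\bP\|_\inj^2+c_\epsilon .
\label{eq:logZ}
\end{equation}
The constant $c_\epsilon$ does not depend on the bounded set.

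The moment bounds in the proof of Lemma~\ref{lem:reg} also hold for $B^\sharp_c$. By Duhamel's formula and Lemma~\ref{lem:decor}, replacing $\cB$ by $\cB^\sharp$ changes $Z$ by $o(1)$. By the Cauchy--Schwarz inequality, restricting the expectations below to $\{|V|^2\le2CH\}$ also costs $o(1)$. These changes are harmless, since $Z\ge1$ by Jensen's inequality.

On this event $\sum_i|\gamma_i|^2\lesssim H$. For a large constant $M=M(\epsilon)$, the set $I=\{i:|\gamma_i|>M\}$ is therefore covered by Lemma~\ref{lem:rip}. Write $s=\|\bP\|_\inj$. The terms $i\notin I$ in \eqref{eq:sites} have total operator norm $O(Ms)$.

The nonzero eigenvalues of the remaining sum are those of $X^{1/2}\diag(P(\gamma_i))_{i\in I}X^{1/2}$, where $X$ is the Gram matrix tensored with $I_k$. By Ostrowski's theorem \citep[Theorem~4.5.9]{horn}, they are the eigenvalues of the blocks $P(\gamma_i)$, each multiplied by a factor in $[1-\epsilon,1+\epsilon]$. Let $\mathbf q$ attain $\|\bP\|_\inj$. Using Weyl's inequality, we obtain
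\begin{align*}
\tr e^{\cB^\sharp(\bP)}&\le k\,e^{O(Ms)}\Big(H+\sum_ie^{(1+\epsilon)s|\gamma_i|}\Big),\\
\sum_ie^{(1-\epsilon)\mathbf q^\top P(\gamma_i)\mathbf q}&\le e^{O(Ms)}\Big(LH+\tr e^{\cB^\sharp(\bP)}\Big).
\end{align*}
Now $\mathbf q^\top P(\gamma_i)\mathbf q\sim\mathcal N(0,\varsigma_i^2s^2)$, and Gaussian concentration gives $\Ei e^{a|\gamma_i|}\le e^{a\varsigma_i\sqrt C+a^2\varsigma_i^2/2}$ for $a\ge0$. Taking expectations,
\[
\psi((1-\epsilon)s)-O(1+Ms)\le\log Z(\bP)\le\psi((1+\epsilon)s)+O(1+Ms).
\]
With \eqref{eq:psi}, Young's inequality and a rescaling of $\epsilon$, this proves \eqref{eq:logZ}.

\emph{Step 2: differentiation by convexity.}
The function $\log Z$ is convex, because $\tr\exp$ is log-convex and averages preserve log-convexity. Let $u=2\tau$ and $\mathbf G=\nabla\log Z(u\bT)=\bQ^0(\tau)/Z(u\bT)$.

The norm $\|\cdot\|_\inj$ is a maximum of linear functions, and the maximizer at $\bT$ is unique. So it is differentiable at $\bT$, with gradient $\bD_1$. Hence $\|\bT+h\mathbf X\|_\inj=\|\bT\|_\inj+o(h)$ as $h\downarrow0$, uniformly over unit $\mathbf X\perp\bD_1$. Convexity, \eqref{eq:psi} and \eqref{eq:logZ} give
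\begin{align*}
uh\,\mathbf G\cdot\mathbf X&\le\log Z(u\bT+uh\mathbf X)-\log Z(u\bT)\le u^2\big(o(h)+O(\epsilon)\big)+2c_\epsilon,\\
u\,\mathbf G\cdot\bT&\ge\log Z(u\bT)-\log Z(0)\ge\big(c-O(\epsilon)\big)u^2-c_\epsilon-\log k,
\end{align*}
for some $c>0$. Choose $h$ small, then $\epsilon\ll h$, and then $u$ large. The component of $\mathbf G/u$ orthogonal to $\bD_1$ becomes as small as we wish, while $\mathbf G\cdot\bT/u\ge c/2$. Since $\bT\cdot\bD_1>0$, the component of $\mathbf G/u$ along $\bD_1$ is positive and bounded below. Both claims follow, using $Z\ge1$.
\end{proof}

\subsection{Recruitment and recovery}

Let $\pi_*$ be the conditional law of $y$ given $z$, and $\cL_*$ the conditional entropy.

\begin{proposition}[Recovery in the reduced model]
\label{prop:recovery}
At all times, $\dot\cL^\circ\le-\sigma^2\nu|\bR|^2$. Suppose that the task is realizable, $\nu\ge\nu_*/2$, and $\sigma$ is bounded away from zero. Then $\cL^\circ(\tau)\to\cL_*$ as $\tau\to\infty$, uniformly in $d$.
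\end{proposition}

\begin{proof}
Since $b^\circ$ is optimal, \eqref{eq:Q} gives
\[
\dot\cL^\circ=-\tfrac{\sigma^2}2\bR\cdot\dot\bQ=-\sigma^2H^{-1}\Ei\tr[\cB(\bR)^2SS^\top].
\]
The map $V\to-V$ preserves $\Ei$ and the path $\bR$, and reverses the sign of the symmetric matrix $\cB(\bR)$. It therefore maps $S$ to $(S^\top)^{-1}$, and $SS^\top$ to its inverse. Since $X+X^{-1}\succeq2I$ for $X\succ0$,
\[
\Ei\tr[\cB(\bR)^2SS^\top]=\tfrac12\Ei\tr\big[\cB(\bR)^2\big(SS^\top+(SS^\top)^{-1}\big)\big]\ge\Ei\tr\cB(\bR)^2=H\nu|\bR|^2 .
\]
This proves the first claim. It implies that $|\bR|^2\le\log C/(\sigma^2\nu\tau)$ at some time before $\tau$. As $\cL^\circ$ is nonincreasing, it remains to show that small $|\bR|$ forces small $\cL^\circ-\cL_*$.

In case (R1), consider quadratic predictors modulo those that are almost surely proportional to $\mathbf 1$. On this finite-dimensional space the loss is strictly convex and has a minimizer $f_*$. Its sublevel sets are therefore bounded. Convexity and $\E r^\circ=0$ give
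$\cL^\circ-\cL_*\le\E[r^\circ\cdot(f_*-f^\circ)]\lesssim|\bR|$.

In case (R2), choose a quadratic predictor $f_*$ with all margins at least one. Then
\[
\E[1-\pi_y^\circ]\le\E\sum_c\pi^\circ_c\,(f_{*,y}-f_{*,c})=\E[r^\circ\cdot f_*]\lesssim|\bR| .
\]
Since $z$ takes finitely many values, $\cL^\circ\to0=\cL_*$ as $|\bR|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:well}]
We use the following observation three times. Let $g(z)$ be a fixed predictor that almost surely has a unique top-scoring class. Its top score exceeds the others by some $2m>0$ outside a set of probability $\varepsilon/4$. By Markov's inequality and the law of large numbers, with probability tending to one every predictor $g'$ satisfies
\begin{equation}
|\Acc_\mu(g')-\Acc_P(g)|\le\varepsilon/2+\E_\mu|g'-g|/m\qquad\text{for both }\mu .
\label{eq:margin}
\end{equation}

\emph{The first two stages.}
The predictor $g'_\tau=2C(\pi_\tau-\mathbf 1/C)/(\sigma^2|\bQ^0(\tau)|)$ has the same accuracy as the network. Let $\bD$ be a unit tuple, and take a fixed window on which $|\bQ^0|$ is bounded below. By Theorem~\ref{thm:reduction} and \eqref{eq:micro}, the average of $\E_\mu|g'_\tau-\Pi g_{\bD}|$ over the window is at most
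\[
c\,\sup_\tau\big|\bQ^0/|\bQ^0|-\bD\big|+O(\sigma^2)+o(1),
\]
where $c$ depends only on the task. For $\bD=\bT/|\bT|$, the first term is small on $[\tau_{\rm org},2\tau_{\rm org}]$ when $\tau_{\rm org}$ is small, by \eqref{eq:org} and Lemma~\ref{lem:decor}. For $\bD=\bD_1$, it is small on $[\tau_{\rm bot},2\tau_{\rm bot}]$ when $\tau_{\rm bot}$ is large, by Proposition~\ref{prop:collapse}. Fix these times, then choose $\sigma_0$, and apply \eqref{eq:margin}.

On $[0,2\tau_{\rm bot}+1]$ we have $\cL^\circ=\log C-O(\sigma^2)$. The loss $\cL_N$ is nonincreasing and starts at $\log C$. The integral bound in Theorem~\ref{thm:reduction} therefore gives $|\cL_N-\log C|\le O(\sigma^2)+o(1)$ on $[0,2\tau_{\rm bot}]$.

\emph{The third stage.}
Given $\epsilon>0$, Proposition~\ref{prop:recovery} provides $\tau_{\rm rec}>2\tau_{\rm bot}+1$ with $\cL^\circ\le\cL_*+\epsilon$ after time $\tau_{\rm rec}-1$. Pinsker's inequality gives $\E|\pi^\circ-\pi_*|\le\sqrt{2\epsilon}$. The corresponding average under $P_N$ differs from this by $O(N^{-1/2})$ in expectation. Now apply Theorem~\ref{thm:reduction} and \eqref{eq:margin} with $g=\pi_*$.

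Theorem~\ref{thm:reduction} also gives a time in $[\tau_{\rm rec}-1,\tau_{\rm rec}]$ at which $\cL_N\le\cL_*+2\epsilon$. This bound then holds forever. If $N=\infty$, Pinsker's inequality and \eqref{eq:margin} give permanent recovery. Under (R2), $\cL_*=0$ and each misclassified example has loss at least $\log2$, so the training error stays below $2\epsilon/\log2$.
\end{proof}

\subsection{Gaussian classes and unary operations}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Here $\bT=(D/2,-D/2)$ and $\mathbf q=\mathbf e_1$, so the task is generic. The log-likelihood ratio is a nonconstant quadratic, so (R1) holds. The predictor $g_{\bT}$ uses the sign of $\sum_jD_j(z_j^2-1)$. In the two classes this statistic has mean $\pm\sum_jD_j^2$ and variance at most $\frac92\sum_jD_j^2$. Chebyshev's inequality bounds $A_{\bT}$.

The predictor $g_{\bD_1}$ depends only on $z_1$. Both laws $\mathcal N(0,1\pm D_1)$ have Kullback--Leibler divergence at most $D_1^2/2$ from $\mathcal N(0,1)$. By Pinsker's inequality, their total variation distance is at most $|D_1|$. This bounds $A_1$.
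\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unary}]
The variable $z$ takes finitely many values. By Theorem~\ref{thm:reduction}, it suffices to identify the predictions of the reduced model, with margins bounded below independently of $d$.

\emph{Small $\sigma$.}
The matrices $T_c$ are diagonal. Their $j$-th entries form the vector $\omega_j(\mathbf e_{o(j)}-\mathbf 1/C)/k$. Write it as $s_j\mathbf p_j$ with $|\mathbf p_j|=1$, so that $s_j\propto\omega_j$. Then $\cB(\bT)$ is block diagonal, with blocks $s_j\sum_cp_{jc}\bar B_c$. By rotational invariance of $V$ in the class index,
\[
Q^0_c(\tau)=\diag\big(\Phi(2s_j\tau)\,p_{jc}\big)_j,\qquad \Phi(u)=\int\lambda\sinh(\lambda u)\,\varrho(d\lambda).
\]
Here $\varrho$ is the mean spectral measure of $\bar B_1$, which is symmetric and has variance $\nu$. Put $w_j=\omega_j\Phi(2s_j\tau)$. Up to a positive factor and a shift common to all classes, $g_{\bQ^0}$ gives class $c$ on input $j$ the score
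\begin{equation}
w_j\mathbf 1\{c=o(j)\}-\frac1k\sum_{i:\,o(i)=c}w_i .
\label{eq:scores}
\end{equation}
For small $\tau$, \eqref{eq:org} shows that $w_j$ is proportional to $\omega_j^2(1+O(\tau))$. If $(1+\varepsilon_0)^2<C$, the correct score is then positive and all the others are negative. So accuracy is one.

Jensen's inequality in $\lambda^2$ gives $\Phi(u)\ge\sqrt\nu\sinh(\sqrt\nu\,u)$. Splitting the integral at $|\lambda|=\sqrt\nu$ then gives
\[
\Phi(u')\le2e^{-\sqrt\nu(u-u')}\Phi(u)\qquad\text{for }0\le u'<u .
\]
For large $\tau$, the $w_j$ are thus separated by arbitrarily large factors. Call the input with the largest $\omega_j$ in each class its \emph{leader}. By \eqref{eq:scores}, leaders are classified correctly. On any other input, the score of every class is dominated by $-w_i/k$, where $i$ is the leader of that class. All such inputs are assigned to the class with the weakest leader. Exactly $C+k/C-1$ inputs are correct.

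At both stages the margins are bounded below on fixed windows. By \eqref{eq:micro} they survive when $\sigma$ is below a constant $\sigma_-$. The task satisfies (R2), so Proposition~\ref{prop:recovery} gives $\pi^\circ_y\ge2/3$ on every input after a fixed time.

\emph{Large $\sigma$.}
Let $\bP=\sigma^2\bQ$ and $s=2\nu\sigma^2\tau$. By Lemma~\ref{lem:reg}, for $\tau\le1$,
\[
\frac{d\bP}{ds}=\bR(\bP,\omega)+O(s/\sigma^2),\qquad \bP(0)=0 .
\]
Here $\bR$ and $b^\circ$ are smooth in $(\bP,\omega)$, and $b^\circ=0$ at $\bP=0$.

First drop the error term and set all $\omega_j=1$. Substitution shows that the solution is
\[
b^\circ=0,\qquad P_c=2m(s)\diag\big(\mathbf 1\{o(j)=c\}-1/C\big)_j,\qquad m'=\frac{C}{2k\,(C-1+e^{m})},\quad m(0)=0,
\]
and that every margin equals $m(s)$. Since $m\to\infty$, there is $s_0=s_0(k,C)$ at which the loss is below $\log(3/2)/(2k)$. On $[0,s_0]$ we have $m(s)\gtrsim s$.

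By Gronwall's inequality, restoring the error term and the true $\omega_j$ changes the logits by $O(s\varepsilon_0)+O(s/\sigma^2)$ on $[0,s_0]$. The first constant depends only on $k$ and $C$. For small $\varepsilon_0$ and large $\sigma$, all margins therefore remain $\gtrsim s$, and the loss at $s_0$ is below $\log(3/2)/k$. The loss is nonincreasing, so $\pi_y^\circ\ge2/3$ on every input from then on. The reduced model thus has accuracy one at every positive time, with margins bounded below away from $\tau=0$. This proves the second claim.
\end{proof}

\end{document}
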